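# Learning Nearly Orthogonal Multi-Index Models: When Second-Order Terms Trap SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** For targets $f_*(x)=\sum_{k=1}^P\phi(v_k^*\cdot x)$ with orthonormal directions, Ren and Lee showed that a second-order Hermite term in $\phi$ lowers the sample complexity of online SGD from $\tilde O(Pd^{L-1})$ to $\tilde O(dP^{L-1})$, where $L$ is the next nonzero order. We ask whether the same term can prevent learning when the directions are only nearly orthogonal. We show that it can.

Their algorithm tolerates pairwise correlations of order $P^{-L/2}$, and this exponent is sharp. Just above it, there are targets for which no neuron finds any direction in polynomial time. Failure also occurs for independent uniform directions: the algorithm succeeds when $d\gg P^{L-1}$ and fails when $d\ll P^{L-7/3}$. Shrinking one Hermite coefficient of the learner's activation removes the obstruction. SGD then tolerates correlations of order $1/P$ at the same rate $\tilde O(dP^{L-1})$, and it recovers random directions for all $P\le d^{1-\nu}$.

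## 1 Introduction

The difficulty of learning a Gaussian index model by online stochastic gradient descent (SGD) is usually read from the Hermite expansion of its link function. For a single index, the lowest nonzero order, called the information exponent, determines the sample complexity [BGJ21]. Adding a lower-order term can only improve the exponent.

Ren and Lee [RL24] found a finer version of this principle for sums of $P$ ridge functions with orthonormal directions. A second-order term cannot distinguish the directions from one another. It does pull every neuron into their span, where the $L$-th order term has only $P$ dimensions to search. They suggest that orthogonality could be relaxed to the near-orthogonality of [OSSW24], which allows pairwise correlations $\tilde O(1/P)$.

Their argument, however, needs the second-order term to be flat on the span. Once the directions are correlated, this term has preferred directions of its own. We therefore ask: *how orthogonal must the target be for its second-order term to help, and what happens beyond that point?*

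**Theorem 1.1** (Informal version of Theorems 2.2 and 2.3). *Let $\mu=\max_{j\ne k}|\langle v_j^*,v_k^*\rangle|$.*

1. *The algorithm of [RL24] recovers every direction from $\tilde O(dP^{L-1})$ samples if $\mu\ll P^{-L/2}$. For some targets with $\mu$ slightly above $P^{-L/2}$, it recovers none.*
2. *For independent uniform directions, it recovers every direction if $d\gg P^{L-1}$ and none if $d\ll P^{L-7/3}$.*
3. *Multiply the learner's second Hermite coefficient by $P^{1-L/2}$. Then $\tilde O(dP^{L-1})$ samples suffice whenever $\mu\ll1/P$. For independent uniform directions with $P\ll d$, about $dP^{L-1}+\sqrt d\,P^L$ samples suffice.*

*The failures hold for all polynomial widths and training times. They hold for every constant step size, except for one window of relative width $2/\log d$ when $L\le4$.*

For example, take $\phi=h_2+h_8$ and $P=d^{1/5}$ random directions, whose correlations are only $\tilde O(d^{-1/2})$. The original algorithm finds no direction, while the damped algorithm finds all of them.

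**Organization.** Section 2 gives the setting and the formal results. Section 3 explains the thresholds through gradient flow, and Section 4 states the tools that handle SGD. Section 5 lists what remains open. The proofs are in the appendix.

### 1.1 Related work

The closest positive result for non-orthogonal directions is [OSSW24]. It assumes information exponent $L\ge3$, uses $\tilde O(Pd^{L-1})$ samples, and covers random directions for $P\ll\sqrt d$. For links with low-order terms, it proposes fitting and subtracting a quadratic first. The later analyses [RNWL25, ZXDF26] treat the squared loss and assume orthonormal directions.

The closest negative result is [SBH25]. For equiangular directions and the link $h_p$, the average direction becomes a local minimum of the correlation loss once the common correlation exceeds $(p-2)/(P+p-2)$. For links containing $h_2$, their bounds place this transition only somewhere between $0$ and $O(1/P)$. They observe capture from random initialization numerically, and they do not treat random directions. A related collapse for two ReLU neurons is proved in [LLWW26]. Ren and Lee themselves note that unequal signal strengths send all neurons to the strongest direction. In our examples all strengths are equal, and no direction is found.

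Our lower bounds concern one algorithm. Methods with a tensor initialization learn well-conditioned targets from $\tilde O(d\operatorname{poly}P)$ samples [ZSJBD17].

Several tools are borrowed. We use the stopping-time arguments of [BGJ21] and the gap-preservation idea of [RL24]. The $t^{-3/4}$ decay in Appendix C.4 is familiar from the spherical spin glass [CD95]. Tree polynomials come from the analysis of message passing [BLM15], and Appendix A.3 uses Green function comparison [EYY12].

### 1.2 Our contributions

- We determine the exponent of the correlation that the algorithm of [RL24] tolerates. In particular, its extension to correlations $\tilde O(1/P)$ is false.
- We prove that SGD from random initialization is trapped on generic targets.
- We give a one-coefficient repair. In the correlation range of [OSSW24], its sample complexity is linear in $d$. To our knowledge, it is also the first guarantee for online SGD on this model with $P\gg\sqrt d$ random directions.

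## 2 Setup and main result

**Notations.** Put $\ell=\log d$. Constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $\phi$ and on fixed exponents. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le\ell^CY$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-D})$ for every fixed $D$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{p\to q}$ for induced norms. Scalar functions and powers act on vectors entrywise, and $\circ$ is the entrywise product.

### 2.1 Input and target function

Fix $\nu\in(0,1/2)$ and let $d^\nu\le P\le d^{1-\nu}$. The input is $x\sim\mathcal N(0,I_d)$. The target is $f_*(x)=\sum_k\phi(v_k^*\cdot x)$, where the $v_k^*$ are unit vectors and

$$\phi=\hat\phi_2h_2+\sum_{l=L}^Q\hat\phi_lh_l,\qquad L\ge3,\quad\hat\phi_2\hat\phi_L\ne0 .$$

Here $\phi$ is fixed and the $h_l$ are the normalized Hermite polynomials. Write

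$$V=(v_1^*,\dots,v_P^*),\qquad G=V^\top V=I+\Delta,\qquad\mu=\max_{j,k}|\Delta_{jk}|,\qquad\varepsilon=\sqrt{P/d}.$$

A *random target* has independent uniform directions. It satisfies $\|\Delta\|\le3\varepsilon$ w.o.p., by the standard bounds on singular values of Gaussian matrices.

### 2.2 Learner model and the training algorithm

The learner has $m$ neurons, initialized independently and uniformly on the sphere. Its activation is

$$\sigma_\alpha=\phi-(1-\alpha)\hat\phi_2h_2,\qquad0<\alpha\le1.$$

Each neuron follows online spherical SGD on the correlation loss for $T$ steps:

$$H_{t+1}=f_*(x_t)\,\sigma_\alpha'(v_t\cdot x_t)\,(I-v_tv_t^\top)x_t,\qquad v_{t+1}=\frac{v_t+\eta H_{t+1}}{N_{t+1}},\qquad N_{t+1}^2=1+\eta^2\|H_{t+1}\|^2 .$$

Throughout, $m,T\le d^{O(1)}$. The case $\alpha=1$ is the first-layer training of [RL24]. The neurons do not interact, so the antipodal copies used there change none of our conclusions. Set

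$$u_t=V^\top v_t,\qquad\lambda=2\alpha\hat\phi_2^2,\qquad\psi(z)=\sum_{l\ge L}l\hat\phi_l^2z^{l-1},\qquad\Gamma=\mathbb Ef_*^2\cdot\mathbb E_{z\sim\mathcal N(0,1)}\sigma_\alpha'(z)^2 .$$

**Lemma 2.1** (First-layer gradients). *If $\|\Delta\|\le1/2$, then $\Gamma\asymp P$. Conditionally on the past, for every $b\in\mathbb R^d$,*

$$\mathbb EH_{t+1}=(I-v_tv_t^\top)V(\lambda u_t+\psi(u_t)),\qquad\mathbb E\langle b,H_{t+1}\rangle^2=\big(\|b\|^2-\langle b,v_t\rangle^2\big)\big(\Gamma+O(\sqrt P)\big).$$

Put $\rho_t=\lambda\|u_t\|^2+\langle u_t,\psi(u_t)\rangle$ and $\xi_{t+1}=V^\top(H_{t+1}-\mathbb EH_{t+1})$. The overlaps then obey

$$N_{t+1}u_{t+1}=u_t+\eta\big[(\lambda-\rho_t)u_t+\lambda\Delta u_t+G\psi(u_t)+\xi_{t+1}\big].\tag{1}$$

### 2.3 Main result

**Theorem 2.2** (Recovery). *Let $P^{1-L/2}\le\alpha\le1$, $m\ge P\ell^2$ and $T=\lceil\ell^6P^{L/2-1}/\eta\rceil$. Suppose one of the following holds.*

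*(a) For a sufficiently large constant $C$, we have $\alpha\mu\le\ell^{-C}P^{-L/2}$ and $\eta=\ell^{-C}/(dP^{L/2})$.*

*(b) The target is random and, for a fixed $\omega>0$,*

$$\alpha\le d^{-\omega}\sqrt{d/P^{L-1}},\qquad\eta=\frac{d^{-\omega}}{P^{L/2}(d+\sqrt d\,P)}.$$

*Then w.o.p., for every $k$, some neuron satisfies $\langle v_T,v_k^*\rangle\ge1-2\ell^{-2}$.*

The choice $\alpha=P^{1-L/2}$ is allowed in (a) whenever $\mu\le\ell^{-C}/P$, and in (b) whenever $\omega\le\nu/2$.

**Theorem 2.3** (Trapping). *Let $\alpha=1$ and $\eta_c=2\lambda/(\Gamma d)$. Consider either of the following targets.*

*(a) $P$ is a power of two, $d\ge P^{L/2}$, and the target is the one built in Appendix C.3, which has $\mu\le P^{-L/2+\nu}$.*

*(b) The target is random and $d\le P^{L-7/3-\nu}$.*

*Then w.o.p., every neuron satisfies*

$$\max_{t\le T}\max_k|\langle v_t,v_k^*\rangle|\le\begin{cases}P^{-1/2+\nu}&\text{if }\eta\le(1-1/\ell)\eta_c,\\3\ell^{-1/2}&\text{if }\eta\ge(1+1/\ell)\eta_c.\end{cases}$$

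*If $L\ge5$, the second bound also holds for the remaining step sizes.*

**Remark.** Since $\eta_c\asymp1/(dP)$, the step size of [RL24] falls in the first case. Part (b) requires $L\ge4$.

**Remark.** Let $f_{\ge L}$ be the part of $f_*$ of Hermite order at least $L$. Its squared norm is of order $P$, and its inner product with a trapped neuron is $O(\|u_t\|_\infty^{L-2})=o(1)$. Hence any output weights of $\ell_1$ norm $O(P)$ leave a squared error of at least $(1-o(1))\mathbb Ef_{\ge L}^2$.

## 3 The gradient flow analysis

This section is heuristic, and no proof depends on it. Without noise, (1) becomes

$$\dot u=(\lambda-\rho)u+\lambda\Delta u+G\psi(u).$$

The first term only rescales $u$. It brings $\|u\|$ to constant order in time $O(\ell/\lambda)$, after which the coordinates have size about $P^{-1/2}$.

### 3.1 Two competing rates

The last term favors the largest coordinate, at rate about $P^{1-L/2}$. The middle term performs power iteration on $\Delta$. Suppose the top eigenvectors of $\Delta$ are spread over all coordinates and lie above a gap $g/\lambda$. If $g\gg P^{1-L/2}$, then $u$ reaches their span before any coordinate takes off, and the gap holds it there.

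Correlations of size $\mu$ can create a gap of order $P\mu$. This gives the threshold $\mu\approx P^{-L/2}$ when $\alpha=1$.

For a random target, the spectrum has width of order $\varepsilon$, and the gaps at its edge have order $\varepsilon P^{-2/3}$. Comparing these with $P^{1-L/2}$ gives $d\approx P^{L-1}$ and $d\approx P^{L-7/3}$, respectively.

### 3.2 Why damping costs nothing

Finding a direction inside the span already takes time about $P^{L/2-1}$. Lowering $\lambda$ to order $P^{1-L/2}$ makes the search for the span take a comparable time. It also weakens the power iteration until it is harmless for $\|\Delta\|\ll1$.

## 4 From gradient flow to online SGD

### 4.1 A technical lemma for noisy dynamics

A martingale difference $M_{t+1}$ has *size* $\varsigma_t$ if $\varsigma_t$ is known at time $t$ and the conditional $L^p$ norms of $M_{t+1}$ are at most $(Cp)^C\varsigma_t$ for $2\le p\le\ell^2$. By Lemma 2.1 and Gaussian hypercontractivity, $\langle b,\xi_{t+1}\rangle$ has size $\sqrt P\|b\|$.

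**Lemma 4.1.** *Fix $R>0$. W.o.p., $\sum_{t\in I}M_{t+1}=\tilde O(R)$ on every interval $I\subset[0,T]$ with $\sum_{t\in I}\varsigma_t^2\le R^2$. In particular, if $\varsigma_t\le\varsigma$ and $b>0$, then w.o.p. $|\sum_{t\in I}M_{t+1}|\le b|I|+\tilde O(\varsigma^2/b)$ for every $I$.*

When an estimate relies on an induction hypothesis, we apply the lemma to the process stopped at the first violation. A *barrier argument* sums the increments from the last time the process was on the safe side of a given level.

### 4.2 Removing the normalization

Fix a reference level $\Lambda$ with $|\Lambda|\le\|\Delta\|$. Define

$$D_t=1+\eta(\lambda+\lambda\Lambda-\rho_t),\qquad s_0=d^{-1/2},\qquad s_{t+1}=s_tD_t/N_{t+1},\qquad y_t=u_t/s_t .$$

Then (1) is exactly

$$y_{t+1}=Ay_t+\eta GF_t+\zeta_{t+1},\qquad A=I+\eta\lambda(\Delta-\Lambda I),\qquad\zeta_{t+1}=\frac{\eta\,\xi_{t+1}}{D_ts_t}.\tag{2}$$

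Here $F_t$ equals $\psi(s_ty_t)/(D_ts_t)$ plus a vector of norm $O(\eta\|\Delta\|\|y_t\|)$. In every unit direction, $\zeta_{t+1}$ has size $\varsigma_t=\eta\sqrt P/s_t$. For $\eta\le\eta_c$,

$$\|F_t\|_\infty\le C\big(\|u_t\|_\infty^{L-2}+1/d\big)\|y_t\|_\infty.\tag{3}$$

The next lemma says that large steps keep a neuron away from the span, while small steps leave little noise inside it.

**Lemma 4.2** (Step sizes). *Let $\alpha=1$ and $\|\Delta\|\le d^{-c}$. The following hold w.o.p. for all $t\le T$.*

*(i) If $\eta\ge(1+1/\ell)\eta_c$, or if $L\ge5$ and $\eta\ge(1-1/\ell)\eta_c$, then $\|u_t\|\le3\ell^{-1/2}$.*

*(ii) If $\eta\le(1-1/\ell)\eta_c$, then*

$$\varsigma_t^2\lesssim\eta\big(e^{-\eta\lambda t/(2\ell)}+\|y_t\|^2/d\big).\tag{4}$$

*If in addition $\eta t_1\ge\ell^3$ and $\|y_{t_1}\|\ge1$, then $\|u_t\|\ge\ell^{-2}/2$ for all $t\ge t_1$.*

### 4.3 The trap

**Lemma 4.3.** *In the setting of Lemma 4.2(ii), suppose $\Delta$ has no eigenvalue in $(\Lambda-g/\lambda,\Lambda)$. Let $\Pi$ project onto the eigenvalues that are at least $\Lambda$, and define the contractions $U_n=(1-\eta g)^{-n}A^n\Pi^\perp$. Suppose that, for some $K\ge d^c$,*

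$$\|\Pi\|_{2\to\infty}\le KP^{-1/2},\qquad g\ge K^{L+1}(P^{1-L/2}+1/d),\tag{5}$$

$$\eta\sum_ne^{-\eta gn/2}\|U_nG\|_{\infty\to\infty}\le\frac Kg,\qquad\eta\sum_ne^{-\eta gn}\|U_n\|_{2\to\infty}^2\le\frac d{KP}.\tag{6}$$

*Let $t_1$ be a stopping time after which $\|u_t\|\ge\ell^{-2}/2$, and at which*

$$\max_{n\le T}\|U_nu_{t_1}\|_\infty\le KP^{-1/2}\|\Pi u_{t_1}\|.\tag{7}$$

*Then w.o.p. $\|u_t\|_\infty\le5KP^{-1/2}$ for all $t_1\le t\le T$.*

It remains to show that a random neuron reaches (7). This is delicate at the sharp threshold, because the initial component in the range of $\Pi$ is small enough for the nonlinear term to cancel it. Appendix C.3 excludes this cancellation by tracking signed power sums.

## 5 Conclusion and limitations

A second-order term that accelerates SGD on orthogonal targets can block it on nearly orthogonal ones. The change occurs at correlations of order $P^{-L/2}$, and damping removes the obstruction.

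For random targets, we locate the transition only between $d=P^{L-7/3}$ and $d=P^{L-1}$. We expect the upper value to be correct but have not proved it. For $L\le4$, the window $|\eta/\eta_c-1|<1/\ell$ is also open. We assume polynomial links, constant step sizes and the correlation loss. Our positive results concern directional recovery, and we do not analyze second-layer training.

## A Preliminaries

### A.1 Proof of Lemma 2.1

The mean is the spherical gradient of

$$\mathbb Ef_*(x)\sigma_\alpha(v\cdot x)=\alpha\hat\phi_2^2\|u\|^2+\sum_{l\ge L}\hat\phi_l^2\sum_ku_k^l .$$

By the Schur product theorem, every entrywise power $G^{\circ l}$ with $l\ge1$ has spectrum in $[1/2,3/2]$. Hence $\mathbb Ef_*^2=\sum_l\hat\phi_l^2\mathbf 1^\top G^{\circ l}\mathbf 1\asymp P$. For a unit vector $b$,

$$\mathbb E(\partial_bf_*)^2=\sum_{l\ge2}l\hat\phi_l^2\,(V^\top b)^\top G^{\circ(l-1)}(V^\top b)=O(1).$$

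For the second moment we may take $b$ to be a unit vector orthogonal to $v$. Let $\bar f$ be the average of $f_*$ over the coordinates $v\cdot x$ and $b\cdot x$. The Poincaré inequality and hypercontractivity give $\|f_*-\bar f\|_{L^4}=O(1)$. Replacing $f_*$ by $\bar f$ therefore changes both $\mathbb E\langle b,H\rangle^2$ and $\Gamma$ by $O(\sqrt P)$. After this replacement the two are equal, by independence. ∎

### A.2 Proof of Lemma 4.1

Fix $I$, and discard the increments once the running sum of $\varsigma_t^2$ exceeds $R^2$. The quadratic variation of the remaining martingale is at most $R^2\max_t(M_{t+1}/\varsigma_t)^2$. For $p=\ell^2$, Burkholder's inequality bounds its $L^p$ norm by $(Cp)^{C+1}T^{1/p}R\lesssim R$. Apply Markov's inequality and a union bound over $I$. For the second claim, take $R=\varsigma\sqrt{|I|}$ and use the AM–GM inequality. ∎

### A.3 The spectral edge of a random target

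Let $\Lambda_{\max}$ be the top eigenvalue of $\Delta$. Let $\Pi_{[\kappa]}$ be its spectral projector for $[\Lambda_{\max}-\varepsilon\kappa,\Lambda_{\max}]$.

**Lemma A.1.** *Fix a small $\omega>0$. For a random target, w.o.p. $(\Pi_{[\kappa]})_{jj}\asymp\kappa^{3/2}$ for all $j$ and all $P^{-2/3+\omega}\le\kappa\le1$.*

We use the following special case of Theorems 2.4 and 2.10 and Lemma 3.3 of [BEKYY14]. Let $W=X^\top X$, where $X$ is $d\times P$ with independent $\mathcal N(0,(dP)^{-1/2})$ entries. Put $\gamma_+=\varepsilon^{-1}+\varepsilon+2$ and $z=\gamma_++\mathrm i\kappa$, with $P^{-2/3}\le\kappa\le1$. The Marchenko–Pastur Stieltjes transform satisfies $|m_{\rm MP}(z)|\asymp1$ and $\operatorname{Im}m_{\rm MP}(z)\asymp\sqrt\kappa$. For each fixed $c>0$, w.o.p.,

$$\operatorname{err}\big((W-z)^{-1}\big)\le P^{-1/2+c}\kappa^{-1/4},\qquad\|W\|\le\gamma_++P^{-2/3+c},$$

where $\operatorname{err}(R)=\max_{i,j}|R_{ij}-m_{\rm MP}(z)\mathbf 1_{i=j}|$.

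*Proof.* Take independent radii with $d\varrho_j^2\sim\chi_d^2$, and let $S=\operatorname{diag}(\varrho_j)$. Then $W=SGS/\varepsilon$ has the law above. Put $\kappa_1=P^{-2/3+\omega/2}$. For $\kappa\in[\kappa_1,1]$, set $\Psi=P^{-1/2+\omega/8}\kappa^{-1/4}$, so that $\Psi=o(\sqrt\kappa)$.

*Removing the radii.* Let $\delta_k=z(\varrho_k^{-2}-1)$ and

$$R^{(k)}=\Big(G/\varepsilon-z-\sum_{j\le k}\delta_je_je_j^\top\Big)^{-1}.$$

Since $R^{(P)}=S(W-z)^{-1}S$, we have $\operatorname{err}(R^{(P)})\le\Psi$ w.o.p. Moreover, $\mathbb E\delta_k=O(1/P)$, and $\delta_k-\mathbb E\delta_k$ has size $P^{-1/2}$. With $R=R^{(k-1)}$,

$$R^{(k)}_{ij}-R_{ij}=\frac{\delta_kR_{ik}R_{kj}}{1-\delta_kR_{kk}}.$$

While $\operatorname{err}(R)\le4\Psi$, the product $R_{ik}R_{kj}$ is $O(\Psi^2)$ for $k\notin\{i,j\}$ and $O(1)$ otherwise. Conditionally on $G$, Lemma 4.1 bounds the accumulated change by $\tilde O(\Psi^2+P^{-1/2})=o(\Psi)$. So w.o.p., $\operatorname{err}(R^{(0)})\le3\Psi$ implies $\operatorname{err}(R^{(0)})\le2\Psi$.

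The premise holds at $\kappa=1$, where $\|R^{(0)}-R^{(P)}\|\lesssim P^{-1/2}$. Descending along a grid of mesh $P^{-3}$ gives $\operatorname{Im}R^{(0)}_{jj}\asymp\sqrt\kappa$ on $[\kappa_1,1]$.

*Spectral measures.* Let $\pi_j$ be the spectral measure of $G/\varepsilon-\gamma_+$ at $e_j$. We have shown that

$$\int\frac{\kappa}{x^2+\kappa^2}\,d\pi_j(x)\asymp\sqrt\kappa .$$

Thus $\pi_j[-\kappa,\kappa]\le C\kappa^{3/2}$ for $\kappa\ge\kappa_1$. By dyadic summation, the region $|x|>B\kappa$ contributes $O(\sqrt{\kappa/B})$ to the integral. For a large constant $B$, it follows that $\pi_j[-B\kappa,B\kappa]\ge c\kappa^{3/2}$.

*The top eigenvalue.* We have $\mathbb E[\varepsilon W\mid G]=I+(1-O(1/d))\Delta$. Jensen's inequality gives $\|G\|/\varepsilon\le\mathbb E[\|W\|\mid G]+O(1/d)$. The expectation of $(\|W\|-\gamma_+-\kappa_1)_+$ is smaller than every power of $1/d$. By Markov's inequality, $\|G\|/\varepsilon\le\gamma_++2\kappa_1$ w.o.p.

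Together with the lower bound on $\pi_j$, this gives $\|G\|/\varepsilon=\gamma_++O(\kappa_1)$. Recentering the intervals at the top eigenvalue changes only the constants. ∎

## B Recovery of the directions

Put $\gamma=\ell^{-2}$ and $\tau=P^{L/2-1}$. Let $\delta=\ell^{-C/2}$ in case (a) of Theorem 2.2, and $\delta=d^{-\omega/3}$ in case (b). Set $\bar\varepsilon=\delta/(\alpha\tau)\le\delta$. In both cases,

$$\|\Delta\|\le\bar\varepsilon,\qquad\eta\le\delta^2/(dP^{L/2}),\qquad\eta T\lambda\bar\varepsilon\lesssim\delta .$$

The logarithmic factors below do not depend on $\delta$. We may therefore assume that every $\tilde O(\delta)$ term is $o(\gamma^2)$.

### B.1 Initialization

**Lemma B.1.** *W.o.p., for every $k$, some neuron has $u_{0,k}\ge d^{-1/2}$ and $|u_{0,j}|\le(1-4\gamma)u_{0,k}$ for all $j\ne k$.*

*Proof.* W.o.p., $\sqrt d\,u_0$ is a $(1+o(1))$ multiple of $G^{1/2}z$, where $z$ is standard Gaussian, and $\|G^{1/2}z-z\|_\infty\lesssim\delta$. Choose $b\asymp\sqrt\ell$ with $\mathbb P(|z_1|>b)=1/P$. With probability at least $c/P$, we have $z_k\ge b+1/b$ and $|z_j|\le b$ for all $j\ne k$. Such a neuron has the required property. The probability that some $k$ has no such neuron is at most $Pe^{-c\ell^2}$. ∎

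### B.2 Convergence of a good neuron

Take such a neuron with $k=1$. Write $a_t=u_{t,1}$, $q_t=u_t/a_t$ and $\chi_t=\psi(a_t)/a_t$. The function $\psi_t(q)=\psi(a_tq)/\psi(a_t)$ is a convex combination of the powers $q^{L-1},\dots,q^{Q-1}$. Our induction hypothesis is

$$\max_{j\ge2}|q_{t,j}|\le1-2\gamma,\qquad a_t\ge\underline a_t:=\tfrac14\min\big(d^{-1/2}e^{\eta\lambda t/4},P^{-1/2}\big).\tag{8}$$

In this appendix we set $\varsigma_t=\eta\sqrt P/\underline a_t$. Then

$$\Sigma:=\sum_{t<T}\varsigma_t^2\lesssim\eta(dP/\alpha+P^2\tau)\lesssim\delta^2.\tag{9}$$

**Lemma B.2.** *Suppose that, until (8) first fails,*

$$\|\Delta q_t^n\|_\infty\le\bar\varepsilon\quad\text{for }1\le n<Q.\tag{10}$$

*Then w.o.p. (8) holds for all $t\le T$, and $a_T^2\ge1-2\gamma$.*

*Proof.* We omit time indices. Let $b=\lambda\Delta q+\chi\Delta\psi_t(q)$, so $\|b\|_\infty\le(\lambda+\chi)\bar\varepsilon$. Expanding (1) gives, coordinatewise,

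$$q_{t+1}-q_t=\eta\chi(\psi_t(q)-q)+\eta(b-b_1q)+\frac\eta a(\xi-\xi_1q)+\tilde O(\varsigma_t^2),\tag{11}$$

$$\log\frac{a_{t+1}}{a_t}=\eta(\lambda+\chi-\rho+b_1)+\frac\eta a\xi_1+\tilde O(\varsigma_t^2+\eta^2dP).$$

By (9) and Lemma 4.1, the martingale and remainder terms total $\tilde O(\delta)$ on any interval. So does any drift of order $\eta\lambda\bar\varepsilon$.

If $|q_j|\ge1/2$ for some $j\ge2$, the drift of $|q_j|$ is at most

$$\eta[-\gamma\chi+2(\lambda+\chi)\bar\varepsilon]\le2\eta\lambda\bar\varepsilon .$$

A barrier argument gives $|q_j|\le1-3\gamma$.

Next, (8) implies

$$\lambda+\chi-\rho\ge(\lambda+\chi)(1-\|u\|^2)+\gamma\chi(\|u\|^2-a^2).$$

If $a^2\le1/(2P)$, then $\|u\|^2\le1/2$, and $\log a$ has drift at least $\eta\lambda/4$. In general $\|u\|^2\le1+\bar\varepsilon$, so the drift is at least $\eta[\gamma\chi(1-a^2)-2(\lambda+\chi)\bar\varepsilon]$. For $1/(2P)\le a^2\le1-\gamma$, this is at least $c\eta\gamma^2/\tau-2\eta\lambda\bar\varepsilon$.

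It follows that $a_t\ge2\underline a_t$, which closes the induction. It also follows that $a^2$ reaches $1-\gamma$ within $O(\ell^5\tau/\eta)$ steps. A barrier argument then keeps it above $1-2\gamma$. ∎

### B.3 Random targets

For a random target, $\|\Delta\|_{\infty\to\infty}$ is about $\sqrt P\|\Delta\|$, so (10) requires cancellation along the trajectory. We obtain it from a maximum principle for a family of polynomials that is closed under the dynamics.

**Lemma B.3.** *In case (b), w.o.p. (10) holds until (8) first fails.*

*Proof.* In this case $\varepsilon\le\delta^2\bar\varepsilon$. Let $p=q-e_1$.

A *tree* is a vector $\Phi(p)$ built from $p$ by entrywise products and multiplication by $\Delta$. It is represented by a rooted tree whose edges are the factors $\Delta$ and whose vertices carry powers of $p$. If it has degree $n$ in $p$ and $e$ edges, its weight is

$$\operatorname{wt}\Phi=(1-\gamma)^n\bar\varepsilon^{\,e}.$$

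Call $\Phi$ *planted* if it has the form $\Delta\Phi'$. Choose a constant $J_0\ge2$ with $\sqrt P\delta^{J_0}\le\delta$, and let $J=J_0^{J_0}$. We prove by induction on $t$ that

$$\|\Phi(p_t)\|_\infty\le\delta\operatorname{wt}\Phi\quad\text{for all planted trees with }e\le J.\tag{12}$$

This implies (10), because $\Delta q^n=\Delta e_1+\Delta p^n$. It also gives $\|\Phi\|_\infty\le\operatorname{wt}\Phi$ for every tree with $e\le J$.

For $n>\ell^4$, (12) follows from the crude bound $P^J(1-2\gamma)^n$. Only $\tilde O(1)$ trees remain.

*Step 1: (12) extends to $e=J+1$.* Such a tree has a non-root vertex that either has depth at least $J_0$ or has at least $J_0$ children. Bound the Euclidean norm of the subtree at that vertex by $\sqrt P$ times its sup norm. Then move to the root, using $\|\Delta\|\le\delta\bar\varepsilon$ along the path and sup norms on the side branches. Each child and each path edge gains a factor $\delta$. The result is at most $\sqrt P\delta^{J_0}\operatorname{wt}\Phi\le\delta\operatorname{wt}\Phi$.

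*Step 2: time zero.* Let $\Phi^{(j)}$ be the tree evaluated after setting $p_j$ and the $j$-th row and column of $\Delta$ to zero. We claim that

$$\|\Phi\|_\infty+\max_j\|\Phi-\Phi^{(j)}\|\lesssim(1-\gamma)^n\varepsilon^e .$$

This is clear for powers of $p$, and it is preserved by products. By homogeneity, $V\Phi^{(j)}$ is a scalar multiple of a vector independent of $v_j^*$. Hence w.o.p.

$$|(\Delta\Phi^{(j)})_j|=|\langle v_j^*,V\Phi^{(j)}\rangle|\lesssim\|\Phi^{(j)}\|/\sqrt d\lesssim(1-\gamma)^n\varepsilon^{e+1}.$$

Both $|(\Delta\Phi)_j|$ and $\|\Delta\Phi-(\Delta\Phi)^{(j)}\|$ are at most this quantity plus $\|\Delta\|\|\Phi-\Phi^{(j)}\|$. Every tree is built from powers in $O(J)$ operations, so the claim follows. In particular, (12) holds initially with a factor of two to spare.

*Step 3: drift.* By (11), the drift of $p$ is

$$\eta\big[\chi(\psi_t(p)-p)+\lambda\Delta p+\chi\Delta\psi_t(p)-b_1p+r\big],\qquad r=(\lambda+\chi)\Delta e_1-b_1e_1,$$

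and $\|r\|\le2(\lambda+\chi)\bar\varepsilon$. Fix a planted $\Phi$ and put $W=\delta\operatorname{wt}\Phi$. Its Jacobian is a sum of $n$ products of diagonal matrices and copies of $\Delta$. Thus

$$\|D\Phi\|\le4n(\varepsilon/\bar\varepsilon)\operatorname{wt}\Phi\le nW .$$

Differentiating along the drift replaces one occurrence of $p$ at a time. The contributions to the drift of $\Phi_j$ are as follows.

- The term $-\chi p$ contributes exactly $-\eta n\chi\Phi_j$.
- The term $\chi\psi_t(p)$ produces planted trees of higher degree. It contributes at most $\eta n\chi(1-\gamma)W$ in absolute value.
- The other terms contribute $O(\eta n(\lambda+\chi)\bar\varepsilon W)$, by (12), Step 1 and the Jacobian bound.

So whenever $|\Phi_j|\ge(1-\gamma/2)W$, the drift of $|\Phi_j|$ is at most $C\eta n\lambda\bar\varepsilon W$. This totals $\tilde O(\delta W)$.

*Step 4: noise and remainders.* Since $D\Phi\,p=n\Phi$, the martingale term has size $\tilde O(\varsigma_tW)$, and it totals $\tilde O(\delta W)$.

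Let $h=p_{t+1}-p_t$ and $R_\Phi=\Phi(p+h)-\Phi(p)-D\Phi\,h$. For every tree with $e\le J$ and $n\le\ell^4$,

$$\|\Phi(p+h)-\Phi(p)\|_\infty\lesssim\varsigma_t\operatorname{wt}\Phi,\qquad\|R_\Phi\|\lesssim\sqrt P\varsigma_t^2\operatorname{wt}\Phi .$$

These bounds hold for powers and are preserved by products. For a planted tree, $R_{\Delta\Phi'}=\Delta R_{\Phi'}$ gives the second bound with an extra factor $\varepsilon/\bar\varepsilon$. The first then follows from the drift and martingale bounds, since $\sqrt P\varsigma_t\le1$.

For planted $\Phi$, the remainder in (11) contributes no more than the bound on $R_\Phi$, by the Jacobian estimate. By (9), the two together total

$$\tilde O\Big(\sqrt P\,\Sigma\,\frac{\varepsilon}{\delta\bar\varepsilon}\,W\Big)=\tilde O\big(\delta^{-2}\eta\sqrt d\,P^{L/2+1}W\big)=\tilde O(\delta W).$$

A barrier argument now keeps $|\Phi_j|$ below $W$. ∎

## C Trapping

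Throughout this appendix, $\alpha=1$.

### C.1 Proof of Lemma 4.2

Put $r_t=\|u_t\|$, $r_*=\ell^{-2}$ and $\bar\eta=\eta/\eta_c$. Initially $r_0\lesssim\varepsilon$.

*The case $\eta\le\ell^4/(d\sqrt P)$.* By Lemma 2.1,

$$\tfrac12\eta^2\,\mathbb E\|H_{t+1}\|^2=\eta\lambda\bar\eta\,(1+O(P^{-1/2})).$$

For $r_t\ge r_*/2$, expanding (1) gives

$$\log\frac{r_{t+1}}{r_t}=\eta\Big[\lambda(1-\bar\eta-r_t^2)+O(r_t^{L-2})+O\big((1+\bar\eta)d^{-c}\big)\Big]+M_{t+1}.$$

Here $M_{t+1}$ has size $\tilde O(\eta\sqrt P)$. The Taylor remainder $\tilde O(\eta^2P^2+\eta^4d^2P^2)$ has been absorbed in the last error term. Against a drift of magnitude $c\eta(1+\bar\eta)/\ell$, Lemma 4.1 allows excursions of only $\tilde O(1/d)$. Single steps change $r_t$ by $o(r_*)$.

We obtain three barriers.

- If $\bar\eta\ge1+1/\ell$, the drift is negative on $[r_*/2,r_*]$.
- If $L\ge5$ and $\bar\eta\ge1-1/\ell$, it is negative for $r_t^2\in[4/\ell,8/\ell]$.
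- If $\bar\eta\le1-1/\ell$, it is positive on $[r_*/2,r_*]$.

The first two prove (i) in this range.

For (ii), let $t_*$ be the first time that $r_t\ge r_*$. The third barrier gives $r_t\ge r_*/2$ afterwards, so $1/s_t\lesssim\|y_t\|$ for $t\ge t_*$. Before $t_*$, the process $\log s_t$ has drift at least $\eta\lambda/(2\ell)$ and noise of size $O(\eta)$. Hence

$$s_t\ge\tfrac12d^{-1/2}e^{\eta\lambda t/(4\ell)}\qquad(t\le t_*).$$

Since $\eta dP=O(1)$, these two bounds give (4). If $\eta t_1\ge\ell^3$ and $\|y_{t_1}\|\ge1$, the last display forces $t_*\le t_1$.

*The case $\eta>\ell^4/(d\sqrt P)$.* Write $\eta H_{t+1}=bx_\perp$ with $x_\perp=(I-v_tv_t^\top)x_t$, and put $B=b^2\|x_\perp\|^2$. Then

$$r_{t+1}^2-r_t^2=\frac{2b\langle u_t,V^\top x_\perp\rangle+b^2\|V^\top x_\perp\|^2-r_t^2B}{1+B}.$$

W.o.p., $|\langle u_t,V^\top x_\perp\rangle|\le\ell$, $\|V^\top x_\perp\|^2\le4P$ and $\|x_\perp\|^2\ge d/2$. The increment is therefore at most $\tilde O(d^{-1/2}+P/d)$. When $r_t^2\ge1/\ell$, it is at most $8\ell^3/d-\min(B,1)/(8\ell)$.

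By the Paley–Zygmund inequality, $B\ge c\ell^8/d$ with conditional probability at least $c$. W.o.p. this happens in every $\ell^2$ consecutive steps. So $r_t^2$ decreases over any $\ell^2$ steps spent above $1/\ell$, and it never exceeds $2/\ell$. ∎

### C.2 Proof of Lemma 4.3

Use (2) from time $t_1$, scaled so that $a_t:=\|\Pi y_t\|$ equals $1$ at $t_1$. The induction hypothesis is

$$\|\Pi^\perp y_t\|_\infty\le3KP^{-1/2}a_t .$$

It gives $\|y_t\|_\infty\le4KP^{-1/2}a_t$, and hence the desired bound on $u_t$. By (3), (5) and the lower bound on $\|u_t\|$,

$$\|F_t\|_\infty\le\frac{ga_t}{K\sqrt P},\qquad\varsigma_t^2\lesssim\frac{\eta K^2a_t^2}{d}.$$

Since $A\succeq I$ on the range of $\Pi$,

$$a_{t+1}\ge(1-2\eta g/K)a_t+\langle\Pi y_t/a_t,\zeta_{t+1}\rangle .$$

Take logarithms and apply Lemma 4.1 with $b=\eta g/4$. As $K^2/(dg)\le K^{-2}$, we obtain

$$a_{t'}\le2e^{\eta g(t-t')/2}a_t\qquad(t_1\le t'\le t).$$

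Now unroll (2), writing $n=t-1-t'$:

$$\Pi^\perp y_t=(1-\eta g)^{t-t_1}U_{t-t_1}y_{t_1}+\sum_{t'=t_1}^{t-1}(1-\eta g)^nU_n(\eta GF_{t'}+\zeta_{t'+1}).$$

Measure sup norms in units of $P^{-1/2}a_t$. The initial term is at most $2K$ by (7). The force term is at most $3$ by the first bound in (6).

In each coordinate, the squared sizes of the noise terms sum to $\tilde O(Ka_t^2/P)$, by the second bound in (6). Since $|\log a_t|\le T$, we may apply Lemma 4.1 simultaneously at the $O(T)$ dyadic values that $a_t$ can take. The noise term is then $\tilde O(\sqrt K)$. The total is below $3K$, which closes the induction. ∎

### C.3 A target at the sharp threshold

Let $\omega=\nu/4$, and let $K$ be the largest power of two not exceeding $P^{\omega/(L+2)}$. Split the coordinates into $K$ equal blocks. Let $\theta_b$ be supported on block $b$, with half of its entries there equal to $\sqrt{K/P}$ and half equal to $-\sqrt{K/P}$. Define

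$$\Pi=\sum_b\theta_b\theta_b^\top,\qquad\mu=KP^{-L/2+\omega},\qquad\Delta=P^{1-L/2+\omega}\,\Pi-\mu I,\qquad g=\lambda P^{1-L/2+\omega}.$$

The matrix $I+\Delta$ is positive definite with unit diagonal, so it is the Gram matrix of a target. Its off-diagonal entries are $0$ or $\pm\mu$.

With $\Lambda$ equal to the top eigenvalue, we have $U_n=\Pi^\perp$ and $\|\Pi^\perp G\|_{\infty\to\infty}\le2$. Conditions (5) and (6) follow from $d\ge P^{L/2}$.

**Lemma C.1.** *Let $\eta\le(1-1/\ell)\eta_c$. There is a stopping time $t_1$ such that w.o.p. $\|u_t\|_\infty\lesssim P^{-1/2}$ for $t\le t_1\wedge T$. If $t_1\le T$, the remaining hypotheses of Lemma 4.3 hold at $t_1$.*

*Proof.* Use (2) with $\Lambda=-\mu$, so that $A=I+\eta g\Pi$. Put

$$w_t=\Pi^\perp y_t,\qquad a_t=\|\Pi y_t\|,\qquad a_t^*=\max_{t'\le t}a_{t'} .$$

Initially $a_0\asymp\sqrt K$, $\|w_0\|=(1+o(1))\sqrt P$ and $\|w_0\|_\infty\lesssim1$. Let $t_1$ be the first time that $a_t\ge\sqrt{P/K}$. We work up to the earliest of $t_1$, $T$ and $2\ell/(\eta g)$.

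*Step 1: coordinates stay small.* Assume inductively that $\|y_t\|_\infty\le K$ and $\|y_t\|\ge\sqrt P/4$. Then $s_t=O(P^{-1/2})$. By (3) and (4),

$$\|F_t\|_\infty\le g/K,\qquad\sum_t\varsigma_t^2\lesssim1,\qquad\max_t\varsigma_t\lesssim(dP)^{-1/2}.$$

The increment of $w_t$ is $\eta(1-\mu)\Pi^\perp F_t+\Pi^\perp\zeta_{t+1}$. Testing against coordinate vectors gives $\|w_t\|_\infty\lesssim1$. Testing against $w_0$ gives $\|w_t\|\ge\sqrt P/2$. Finally, $\|\Pi y_t\|_\infty\le\sqrt{K/P}\,a_t\le2$. This closes the induction and gives $\|y_t\|_\infty\lesssim1$.

*Step 2: the force nearly cancels on the top eigenspace.* Define

$$S_n=\max_{b,\ t'\le t}|\langle\theta_b,w_{t'}^n\rangle| .$$

Then $S_0=S_1=0$, and trivially $S_n\lesssim\sqrt P$. We claim that, for each fixed $n\ge2$,

$$S_n\lesssim a_t^*+S_{n-2}+P^{-\omega}\max_{n'\le n+Q}S_{n'}.\tag{13}$$

Since $\|\theta_b\|_1=\sqrt{P/K}$, exchanging $y_t$ and $w_t$ in a monomial tested against $\theta_b$ costs $\tilde O(a_t)$. At time zero, $w_0$ is a $(1+o(1))$ multiple of $\Pi^\perp z$ with $z$ standard Gaussian. The sum $\langle\theta_b,z^n\rangle$ has independent terms and mean zero, so it is $\tilde O(1)$. The initial value of $S_n$ is therefore $\tilde O(a_0)$.

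Now expand the increment of $\langle\theta_b,w_t^n\rangle$.

- *Force.* Up to a vector of norm $\tilde O(g/d)$, $F_t$ is a combination of $y_t^{L-1},\dots,y_t^{Q-1}$ with scalar coefficients $O(gP^{-\omega})$. Moreover,
$$\langle\theta_b\circ w^{n-1},\Pi^\perp F\rangle=\langle\theta_b,w^{n-1}\circ F\rangle-\langle\theta_b^2,w^{n-1}\rangle\langle\theta_b,F\rangle .$$
These terms total $\tilde O\big(P^{-\omega}(a_t^*+\max_{n'\le n+Q}S_{n'})\big)$.
- *Linear noise.* The vector $\theta_b\circ w^{n-1}$ has norm $\tilde O(1)$, so this martingale totals $\tilde O(1)$.
- *Quadratic noise.* We have $\|V\Pi^\perp e_j\|^2=1+O(K/P)$ and $(\Pi^\perp u_t)_j^2\lesssim1/P$. By Lemma 2.1, the conditional variance of $(\Pi^\perp\zeta_{t+1})_j$ is $\upsilon_t(1+O(P^{-1/2}))$, where $\upsilon_t=O(\varsigma_t^2)$ does not depend on $j$. The conditional means therefore total $\tilde O(S_{n-2}+1)$. The centered parts have size $\tilde O(\sqrt P\varsigma_t^2)$ and total $\tilde O(1)$.
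- *Other terms.* These total $\tilde O\big(\sqrt P\sum_t(\varsigma_t^3+\eta g\varsigma_t+\eta^2g^2)\big)=\tilde O(1)$.

This proves (13). By induction on $n$, for each fixed $R$,

$$\max_{n\le R}S_n\lesssim a_t^*+P^{-\omega}\max_{n\le R+Q}S_n .$$

Iterate this $\lceil1/\omega\rceil$ times and finish with the trivial bound. We get $\max_{n\le Q}S_n\lesssim a_t^*$. Consequently,

$$\|\Pi GF_t\|\lesssim\sqrt K\,gP^{-\omega}a_t^*,\qquad\text{so}\qquad\|\Pi GF_t\|\le ga_t^*/4 .$$

*Step 3: entry.* While $a_t\ge a_t^*/2$,

$$a_{t+1}\ge(1+\eta g/2)a_t+\langle\Pi y_t/a_t,\zeta_{t+1}\rangle .$$

The martingale totals $\tilde O(1)\le a_0/2$ on every interval. Hence $a_t\ge a_t^*/2$ persists, and $a_t\ge\frac12a_0(1+\eta g/2)^t$. So $t_1$ occurs before $2\ell/(\eta g)$, unless training ends first.

For $\eta t\le\ell^3$ we have $\|A^t\|\le2$, and unrolling (2) gives $a_t^*\lesssim\sqrt K$. Thus $\eta t_1\ge\ell^3$, and Lemma 4.2(ii) supplies the lower bound on $\|u_t\|$. Finally, $\|w_{t_1}\|_\infty\lesssim1$ while $KP^{-1/2}a_{t_1}\ge\sqrt K$. This proves (7). ∎

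### C.4 Random targets

Assume $d\le P^{L-7/3-\nu}$. Fix $\omega$ sufficiently small in terms of $\nu$ and $L$, and condition on the event of Lemma A.1. Put

$$K=P^\omega,\qquad\kappa_0=P^{-2/3+\omega},\qquad\vartheta_n=1+\eta\lambda\varepsilon n,\qquad\beta_n=\vartheta_n^{-3/4}.$$

At most $CP^{3\omega/2}$ eigenvalues lie within $2\varepsilon\kappa_0$ of $\Lambda_{\max}$. So the interval $[\Lambda_{\max}-2\varepsilon\kappa_0,\Lambda_{\max}-\varepsilon\kappa_0]$ contains an eigenvalue-free interval of length $g/\lambda$, where $g=c\varepsilon P^{-2/3-\omega/2}$. Use it to define $\Pi$ and $U_n$. Lemma A.1 gives

$$\|\Pi\|_{2\to\infty}\le C\kappa_0^{3/4},\qquad\|U_n\|_{2\to\infty}\le C(\beta_n+\kappa_0^{3/4}).$$

Condition (5) follows, because $P^{1-L/2}\le\varepsilon P^{-2/3-\nu/2}$ and $1/d\le\varepsilon/P$. Using $\|\cdot\|_{\infty\to\infty}\le\sqrt P\|\cdot\|_{2\to\infty}$, the two sums in (6) are $O(P^{3\omega/4}/g)$ and $O(1/\varepsilon)$. Hence (6) holds as well.

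**Lemma C.2.** *Let $\eta\le(1-1/\ell)\eta_c$, and let $t_1$ be the last time with $\vartheta_t\le1/\kappa_0$. W.o.p. $\|u_t\|_\infty\lesssim P^{-1/2}$ for $t\le t_1\wedge T$. If $t_1\le T$, the remaining hypotheses of Lemma 4.3 hold at $t_1$.*

*Proof.* Use (2) with $\Lambda=\Lambda_{\max}$, so that $0\preceq A\preceq I$. By Lemma A.1, $(A^{2n})_{jj}\asymp\beta_n^2$ for $n\le t_1$. Assume inductively that

$$\|y_t\|_\infty\le K\beta_t,\qquad\|y_t\|\ge\sqrt P\beta_t/\ell .$$

Then (3), (4) and (5) give

$$\|F_t\|\lesssim K^{-2}\varepsilon P^{-1/6}\beta_t,\qquad\varsigma_t^2\lesssim\eta\big(e^{-\eta\lambda t/(2\ell)}+K^2\varepsilon^2\beta_t^2\big).$$

We compare sums with integrals, using $\vartheta_t\le P^{2/3}$, $K^2\varepsilon\le1$ and $\beta_{t-t'}\le\beta_t\vartheta_{t'}^{3/4}$. This yields

$$\eta\varepsilon\sum_{t'<t}\beta_{t-1-t'}\beta_{t'}\le CP^{1/6}\beta_t,\qquad\sum_{t'<t}\beta_{t-1-t'}^2\varsigma_{t'}^2\lesssim\beta_t^2,\qquad\sum_{t'<t}\varsigma_{t'}^2\lesssim1.\tag{14}$$

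Let $U$ be the identity or one of the $U_n$. It is a contraction commuting with $A$, so $\|UA^{n'}\|_{2\to\infty}\le C\beta_{n'}$ for $n'\le t_1$. Unroll (2):

$$Uy_t=UA^ty_0+\sum_{t'<t}UA^{t-1-t'}(\eta GF_{t'}+\zeta_{t'+1}).$$

The initial term has sup norm $\tilde O(\beta_t)$, by concentration on the sphere. By (14), the force term has sup norm $\tilde O(K^{-2}\beta_t)$, and the noise term has sup norm $\tilde O(\beta_t)$. Thus $\|Uy_t\|_\infty\lesssim\beta_t$.

For the lower bound, note that $\|A^t\|\le1$ and $\|A^t\|_F\asymp\sqrt P\beta_t\ge P^{3\omega/4}$. Gaussian concentration gives $\|A^ty_0\|\ge c\sqrt P\beta_t$. Test the expansion of $y_t$ against the unit vector along $A^ty_0$, which is known at time zero. The force contributes $\tilde O(K^{-2}\sqrt P\beta_t)$, and the noise contributes $\tilde O(1)$. Hence $\|y_t\|\ge c\sqrt P\beta_t$. This closes the induction and gives $\|u_t\|_\infty\lesssim P^{-1/2}$.

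Since $\Pi\succeq\Pi_{[\kappa_0]}$, we also have $\|\Pi A^{t_1}\|_F\ge c\sqrt P\beta_{t_1}$. Testing along $\Pi A^{t_1}y_0$ gives $\|\Pi y_{t_1}\|\ge c\sqrt P\beta_{t_1}\ge1$. Together with the bound on $\|U_ny_{t_1}\|_\infty$, this proves (7). Finally, $\eta t_1\ge\ell^3$, so Lemma 4.2(ii) applies. ∎

## D Proof of the main theorems

*Proof of Theorem 2.2.* Lemma B.1 provides a good neuron for each direction. In case (a), condition (10) follows from $\|\Delta\|_{\infty\to\infty}\le P\mu\le\bar\varepsilon$. In case (b), it follows from Lemma B.3. Apply Lemma B.2 and take a union bound over the directions. ∎

*Proof of Theorem 2.3.* Both targets satisfy $\|\Delta\|\le d^{-c}$. The bound $3\ell^{-1/2}$ is Lemma 4.2(i). For $\eta\le(1-1/\ell)\eta_c$, Lemma C.1 or Lemma C.2 controls a neuron up to time $t_1$, and Lemma 4.3 controls it afterwards. In both cases $5K\le P^\nu$. A union bound over the neurons completes the proof. ∎
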